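# Quasi-infinite divisibility of lognormal vectors and log-Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Poisson mixture can be infinitely divisible although its mixing distribution is not. We study this phenomenon for lognormal mixing. For a Gaussian vector with nonsingular covariance matrix $C$, the multivariate Poisson-lognormal distribution is infinitely divisible at some positive intensity if and only if $C^{-1}$ has no positive off-diagonal entry. It is geometrically infinitely divisible at some positive intensity if and only if, in addition, every entry of $C$ exceeds $\log 2$. In continuous space, lowering the intensity does not help. Consider a log-Gaussian Cox process on a connected open subset of $\mathbf R^d$, with a locally bounded trend and a covariance that is either locally Hölder, or continuous and stationary. It is infinitely divisible only if the centered field is constant in space, so in all other cases it is not a Poisson cluster process. Cox processes directed by subcritical Gaussian multiplicative chaos are not infinitely divisible either, under a nondegeneracy condition satisfied by the planar Gaussian free field.

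*Keywords and Phrases:* Poisson mixture, Poisson cluster process, geometric infinite divisibility, M-matrix, multiplicative chaos.

*AMS Subject Classification:* 60E07, 60G55, 60G15.

## 1. Introduction

Let $X$ be a random vector in $\mathbf R_+^k$ and let $\lambda>0$. The Poisson mixture $N_\lambda(X)$ is the vector whose coordinates are, given $X$, independent Poisson variables with means $\lambda X_i$. Its probability generating function (pgf) is
$$P_\lambda(z)=\mathbb E\exp\Big(-\lambda\sum_i(1-z_i)X_i\Big).\tag{1.1}$$
If $X$ is infinitely divisible (i.d.), then so is $N_\lambda(X)$. The converse fails; see Shanbhag and Westcott (1977). For $k=1$, Puri and Goldie (1979) called $X$ *quasi-infinitely divisible* when its mixture is i.d. Bouzar (2021) developed the corresponding notion for the geometrically infinitely divisible (g.i.d.) laws of Klebanov et al. (1984), which are the laws representable, for every $p\in(0,1)$, as a sum of a geometric number (of mean $1/p$) of iid terms.

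Behind these notions lies a question that goes back to Feller (1943) and Bartlett (1964). A Poisson mixture, or its spatial version, a Cox process, describes independent events in a random environment. A compound Poisson law, or a Poisson cluster process, describes contagion in a fixed environment. When do the two mechanisms produce exactly the same distribution?

The standard models for a correlated environment are lognormal. They are the Poisson-lognormal distribution of Aitchison and Ho (1989) and the log-Gaussian Cox process of Møller et al. (1998). Diggle et al. (2013) recall Bartlett's ambiguity when introducing the latter, and Kerscher (2001) brings up the lognormal model among open problems on cluster constructions. In one dimension the lognormal law is i.d. by Thorin (1977). The closest multivariate results concern squares of Gaussian variables. Griffiths (1984) and Bapat (1989) showed that the square of a nonsingular centered Gaussian vector is i.d. exactly when its inverse covariance is an M-matrix up to changes of sign. Eisenbaum and Kaspi (2006) extended this to processes, where examples abound. We know of no earlier criterion for multivariate lognormal mixtures.

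We give such a criterion, and show that it has no counterpart in continuous space. The main results are as follows.

* Let $\log X$ be Gaussian with nonsingular covariance $C$. Then $N_\lambda(X)$ is i.d. for some $\lambda>0$ if and only if $C^{-1}$ is an M-matrix. It is g.i.d. for some $\lambda>0$ if and only if, moreover, $C_{ij}>\log2$ for all $i,j$ (Theorem 3.4).
* Let $G$ be a centered Gaussian field on a connected open subset of $\mathbf R^d$ whose covariance is locally Hölder, or continuous and stationary. Let $m$ be locally bounded. The Cox process with intensity $e^{m+G}$ is i.d. if and only if $G$ is constant in space (Theorem 4.3).
* A Cox process directed by a subcritical multiplicative chaos satisfying (5.1) is not i.d. at any intensity (Theorem 5.1).

The negative results concern the counts themselves, however sparse. By the phenomenon recalled above, they would not follow from a failure of divisibility of the random intensity. Section 2 derives a necessary condition from the probabilities of very large counts. Section 3 treats vectors, Section 4 treats point processes, and Section 5 contains generalizations.

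We close this section with notation and standard facts. Operations and inequalities on vectors are coordinatewise. We write $\|u\|=\max_i|u_i|$, $|n|=\sum_i n_i$ for a multi-index $n$, and $u\oplus v=\log(e^u+e^v)$. The closed $\eta$-neighborhood of a set $A$ in the norm $\|\cdot\|$ is $A^\eta$. The letters $c$ and $K$ denote positive constants that may change from line to line.

A law on $\mathbf Z_+^k$ with pgf $P$ and $0<P(0)<1$ is i.d. if and only if it is compound Poisson. We then also call it *0-divisible*. For $\alpha>0$ we call it *$\alpha$-divisible* if
$$P(z)=\big(1+c(1-F(z))\big)^{-1/\alpha}\tag{1.2}$$
for some $c>0$ and some pgf $F$. Such laws are i.d. As in one dimension, 1-divisible means g.i.d. Indeed, the terms of the geometric sum must have the pgf $P_p=(1+p(1/P-1))^{-1}$. This is a pgf under (1.2) with $\alpha=1$, and conversely $(P_p-1)/p\to1-1/P$ as $p\to0$.

A point process is i.d. if, for each $n$, it is a superposition of $n$ iid point processes. Its vectors of counts are then i.d. Every Poisson cluster process is i.d. (Daley and Vere-Jones (2008)).

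If $\Pi$ is Poisson with mean $a$, the Chernoff bounds give, for $b,\eta>0$,
$$\mathbb P\big(\max(\Pi,a)\ge b,\ |\log(\Pi/a)|>\eta\big)\le2\exp\big(-b\min(\eta,1)^2/6\big).\tag{1.3}$$

Let $Z$ be a centered Gaussian vector with covariance $C$. Put $I(u)=\frac12u^TC^+u$ on the range of $C$, where $C^+$ is the pseudo-inverse, and $I=\infty$ elsewhere. For symmetric $A$ and closed convex $A'$,
$$\mathbb P(Z-u\in A)\ge e^{-I(u)}\,\mathbb P(Z\in A),\qquad \mathbb P(Z\in A')\le\exp(-\inf\nolimits_{A'}I).\tag{1.4}$$
Anderson's inequality states that $\mathbb P(Z-u\in A)\le\mathbb P(Z\in A)$ for symmetric convex $A$. See Lifshits (2012) for these facts and for Cameron–Martin spaces.

A positive definite matrix $Q$ is an *M-matrix* if $Q_{ij}\le0$ for $i\ne j$. If it is also irreducible, all entries of $Q^{-1}$ are positive. For an M-matrix $Q$, increasing functions are nonnegatively correlated under every density of the form $e^{-u^TQu/2}\prod_ia_i(u_i)$. This is the FKG inequality (Karlin and Rinott (1980)).

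## 2. Superposition and M-matrices

An event that is very unlikely for an i.d. count vector remains very unlikely for a sum of independent copies. It matters below that the constants do not depend on the dimension.

**Lemma 2.1.** *Let $N$ be i.d. on $\mathbf Z_+^k$ with $\mathbb P(N=0)\ge e^{-\theta}$, and let $N^{(r)}$ be the sum of $r$ independent copies. For every set $A$, every $0<q<1$ and every $J>0$,*
$$\mathbb P(N^{(2)}\in A)\le K_{\theta,q}\,\mathbb P(N\in A)^q,\tag{2.1}$$
$$\mathbb P(N^{(r)}\in A)\le r^J\,\mathbb P(N\in A)+e^{2r\theta-J}.\tag{2.2}$$

**Proof:** The vector $N^{(r)}$ is a sum of $\Pi_r$ iid terms whose law does not depend on $r$. Here $\Pi_r$ is Poisson with mean $r\theta'$, and $\theta'\le\theta$. We have $\mathbb P(\Pi_r=j)\le r^j\mathbb P(\Pi_1=j)$. Hence $\mathbb P(N^{(2)}\in A)\le\mathbb E[2^{\Pi_1};N\in A]$, and Hölder's inequality gives (2.1). For (2.2), separate the event $\{\Pi_r>J\}$, whose probability is at most $e^{-J}\mathbb Ee^{\Pi_r}$. ∎

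We treat vectors and processes together. The space $\mathcal S$ is either a finite set with a measure $\mu$ charging every point, or an open subset of $\mathbf R^d$ with $\mu(dx)=e^{m(x)}dx$, where $m$ is measurable and locally bounded. Let $G$ be a measurable centered Gaussian field on $\mathcal S$ with continuous covariance $C$. Let $N$ be the Cox process directed by $\Lambda=e^G\mu$; that is, given $G$, it is a Poisson process with mean measure $\Lambda$. Any intensity factor $\lambda$ is absorbed in $\mu$. In the Euclidean case we sometimes assume

**(H)** for each compact $W\subset\mathcal S$ there are $K,s>0$ such that $\operatorname{Var}(G(x)-G(y))\le K|x-y|^s$ on $W$.

Large counts reveal the values of $G$. This allows us to transfer (2.1) to the field.

**Lemma 2.2.** *Suppose $N$ is i.d. Fix a compact $W\subset\mathcal S$ and $0<q<1$. Let $x_1,\dots,x_k\in W$, and let $B_1,\dots,B_k\subset W$ satisfy*
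$$\mu(B_i)\ge\mu_0>0,\qquad\operatorname{Var}(G(y)-G(x_i))\le\omega^2\quad(y\in B_i).$$
*Let $Z=(G(x_i))_{i\le k}$ and let $Z'$ be an independent copy. If $\eta>0$, $\eta\ge\omega^2$ and $A\subset[L+2\eta,\infty)^k$ is closed, then*
$$\mathbb P(Z\oplus Z'\in A)\le K\big(\mathbb P(Z\in A^{4\eta})+\Delta\big)^q,\tag{2.3}$$
*where $K$ depends only on $q$ and $\mathbb P(N(W)=0)$, and*
$$\Delta=4k\,e^{-\eta^2/(2\omega^2)}+2k\exp\big(-\mu_0e^L\min(\eta,1)^2/6\big).$$

**Proof:** Put $Y_i=\log(\Lambda(B_i)/\mu(B_i))$. Then $e^{Y_i-Z_i}$ is an average of the variables $e^{G(y)-G(x_i)}$, $y\in B_i$. By Jensen's inequality, $\mathbb Ee^{t(Y_i-Z_i)}\le e^{t^2\omega^2/2}$ for $|t|\ge1$. Taking $t=\pm\eta/\omega^2$ gives
$$\mathbb P(\|Y-Z\|>\eta)\le2ke^{-\eta^2/(2\omega^2)}.\tag{2.4}$$
If $\omega=0$, then $Y=Z$ and this term is read as zero.

Let $\mathbf N=(N(B_i))_{i\le k}$, and let $\tilde A$ be the set of $n\in\mathbf Z_+^k$ with $(\log(n_i/\mu(B_i)))_{i}\in A^{2\eta}$. Given two independent copies of the field, the coordinates of $\mathbf N^{(2)}$ are Poisson with means $\mu(B_i)e^{(Y\oplus Y')_i}$. Moreover,
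$$\|Y\oplus Y'-Z\oplus Z'\|\le\max(\|Y-Z\|,\|Y'-Z'\|).$$
Apply (2.4), and (1.3) with $b=\mu_0e^L$. We obtain
$$\mathbb P(Z\oplus Z'\in A)\le\mathbb P(\mathbf N^{(2)}\in\tilde A)+\Delta,\qquad\mathbb P(\mathbf N\in\tilde A)\le\mathbb P(Z\in A^{4\eta})+\Delta.$$
In the first inequality the conditional means are at least $b$, and in the second the counts are. Since $\mathbb P(\mathbf N=0)\ge\mathbb P(N(W)=0)>0$, and since we may assume $\Delta\le1$, (2.1) gives (2.3). ∎

**Proposition 2.3.** *Suppose $N$ is i.d., and let $Z_i=G(x_i)$, $1\le i\le k$, have positive variances.*

*(i) If no $Z_i$ is a positive multiple of another, the covariance matrix of $Z$ is nonsingular and its inverse is an M-matrix.*

*(ii) If $\mathcal S$ is finite or (H) holds, then $Z_2=aZ_1$ with $a>0$ is possible only for $a=1$.*

**Proof:** (i) Let $V$ be the range of the covariance matrix. We first show that
$$I(u\vee v)\le I(u)+I(v)\qquad\text{if }u,v\in V\text{ and }w:=u\vee v>0.\tag{2.5}$$
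Put $s=I(u)+I(v)$. Fix $0<q<1$ and $0<\epsilon<\min_iw_i/4$. Choose neighborhoods $B_i$ of $x_i$ so small that $\epsilon^2/(2\omega^2)>s/q$. Apply Lemma 2.2 with $L=\eta=\epsilon t$ and $A=\{y:\|y-tw\|\le\epsilon t\}$, and let $t\to\infty$. Then $\Delta=o(e^{-t^2s/q})$.

The event $\{\|Z-tu\|\le1,\ \|Z'-tv\|\le1\}$ implies $Z\oplus Z'\in A$ for large $t$. By (1.4) it has probability at least $ce^{-t^2s}$. Therefore (2.3) gives
$$\mathbb P(\|Z-tw\|\le5\epsilon t)\ge ce^{-t^2s/q}.$$
By (1.4) again, $\inf\{I(y):\|y-w\|\le5\epsilon\}\le s/q$. Let $\epsilon\to0$ and $q\to1$. Since $I$ is lower semicontinuous, (2.5) follows.

Vectors without zero coordinates are dense in $V$. Taking $v=-u$ in (2.5), we see that $V$ is closed under $u\mapsto u\vee(-u)$ and contains some $w>0$. Thus $\{u/w:u\in V\}$ is a vector lattice containing $\mathbf 1=(1,\dots,1)$. By hypothesis it separates the coordinates, so it contains a vector $y$ with distinct coordinates. The vectors $\mathbf 1$ and $(y-y_i\mathbf 1)^+$ span $\mathbf R^k$. Hence $V=\mathbf R^k$, and the inverse covariance $Q$ exists.

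Finally take $u=e_i$ and $v=e_j+\epsilon\sum_{l\ne i,j}e_l$, where $i\ne j$. Then $u\vee v=u+v>0$, and (2.5) reads $u^TQv\le0$. Letting $\epsilon\to0$ gives $Q_{ij}\le0$.

(ii) Take $k=2$ and $w=(1,a)$, so that $V=\mathbf Rw$. If $a\ne1$, choose $\eta>0$ such that $5\eta$ is less than the distance from $(\log2)\mathbf 1$ to $V$. Let
$$A=\{y:\|y-tw-(\log2)\mathbf 1\|\le\eta\},\qquad L=t\min(1,a)-3\eta.$$
Then $\mathbb P(Z\in A^{4\eta})=0$, while $\mathbb P(Z\oplus Z'\in A)\ge\mathbb P(\|Z-tw\|\le\eta)^2\ge ce^{-Kt^2}$. For the $B_i$ take singletons in the finite case. Under (H), take balls whose radius is a negative power of $t$ chosen so that $\omega\le t^{-2}$. In both cases $\mu_0\ge t^{-K}$ and $\Delta\le e^{-ct^4}$ for large $t$, which contradicts (2.3). ∎

## 3. Quasi-infinite divisibility of lognormal vectors

**Definition 3.1.** A random vector $X$ in $\mathbf R_+^k$ is *$*$-q.i.d.* if $N_\lambda(X)$ is i.d. for some $\lambda>0$. It is *$*$-q.g.i.d.* if $N_\lambda(X)$ is g.i.d. for some $\lambda>0$.

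In this section $X=e^{m+G}$, where $m\in\mathbf R^k$ and $G$ is centered Gaussian with covariance $C$. We write $p(n)=p_\lambda(n)$ for the probabilities of $N_\lambda(X)$. For a power series $U$ with constant term 1, put
$$\Psi_\alpha(U)=(1-U^{-\alpha})/\alpha\quad(\alpha>0),\qquad\Psi_0(U)=\log U.$$
We must control the signs of all coefficients of $\Psi_\alpha(P_\lambda/p(0))$ at a single value of $\lambda$. The next two lemmas deal with low and high orders respectively. The positivity of lognormal cumulants, which is the case $\alpha=0$ of the first, is classical.

**Lemma 3.2.** *Let $\alpha\ge0$. Let $\beta(n)$ be the coefficients of $\Psi_\alpha(M)$, where $M(z)=\sum_n\mathbb E[X^n]z^n/n!$ is the formal moment series.*

*(i) If all $C_{ij}>\log(1+\alpha)$, then $\beta(n)>0$ for all $n\ne0$.*

*(ii) $\beta(e_i+e_j)$ has the sign of $C_{ij}-\log(1+\alpha)$.*

*(iii) If $\alpha>0$ and all $C_{ij}\ge\log(1+\alpha)$, then all $\beta(e_i+2e_j)>0$.*

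**Proof:** We have $\mathbb EX^{n+e_i}=\mathbb EX_i\,\mathbb EX^n\,e^{(Cn)_i}$. Hence $\partial_iM(z)=\mathbb EX_i\cdot M\big((e^{C_{ij}}z_j)_j\big)$. Writing $\log M=\sum_{n\ne0}\kappa(n)z^n$, we get
$$\partial_i\Psi_\alpha(M)=\mathbb EX_i\cdot\exp\Big(\sum_{n\ne0}\kappa(n)\big(e^{(Cn)_i}-1-\alpha\big)z^n\Big).\tag{3.1}$$
If all $C_{ij}>0$, then (3.1) with $\alpha=0$ gives $\kappa(n)>0$ by induction on $|n|$. Now (i) follows from (3.1) for general $\alpha$. Parts (ii) and (iii) follow by reading off the coefficients of $z_j$ and $z_j^2$. ∎

The second lemma is a form of the single big jump principle, whose connection with infinite divisibility goes back to Embrechts et al. (1979). We need it locally, in every direction of $\mathbf Z_+^k$, and uniformly in $\lambda$.

**Lemma 3.3.** *Let $Q=C^{-1}$ be an irreducible M-matrix. For every $\epsilon>0$ there are $n_0$ and $\lambda_0>0$ such that*
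$$(p*p)(n)\le(2+\epsilon)\,p(n)\qquad\text{for }|n|\ge n_0,\ 0<\lambda\le\lambda_0.$$

**Proof:** Let $g$ be the density of $G$ and $g_2$ that of $G\oplus G'$, where $G'$ is an independent copy. Put $R=g_2/g$. Then
$$(p*p)(n)/p(n)=\mathbb E_{n,\lambda}R,\tag{3.2}$$
where $\mathbb E_{n,\lambda}$ refers to the density proportional to $g(u)\exp(n\cdot u-\lambda\sum_ie^{m_i+u_i})$.

We first bound $R$. To a pair $(v,w)$ associate $u=v\oplus w$, $y=v\wedge w$ and $S=\{i:v_i>w_i\}$. Outside a null set, $y<u-(\log2)\mathbf 1$ and $v\vee w=u-s$, where
$$s_i=-\log(1-e^{y_i-u_i})\in(0,\log2).$$
For fixed $S$ we have $dv\,dw=e^{\sum_i s_i}\,du\,dy$. Put $t=u-s-y>0$. Expanding the quadratic forms gives
$$g(v)g(w)=g(u-s)\,g(y)\exp\Big(\sum_{i\in S,\,j\notin S}Q_{ij}t_it_j\Big).$$
Since the off-diagonal entries of $Q$ are nonpositive,
$$\log\frac{g(u-s)}{g(u)}\le s^TQu\le\sum_iQ_{ii}s_iu_i^++K\|u^-\|.$$
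Consequently,
$$R(u)\le e^{K\|u^-\|}\sum_S\int_{y<u-(\log2)\mathbf 1}g(y)\exp\Big(\sum_is_i(1+Q_{ii}u_i^+)+\sum_{i\in S,\,j\notin S}Q_{ij}t_it_j\Big)dy.$$

We have $s_i\le2e^{y_i-u_i}$, so $s_iu_i^+\le s_iy_i^++s_i(u_i-y_i)\le|y_i|+1$. The last sum in the exponent is nonpositive. The integrands are therefore bounded by $Kg(y)e^{K\|y\|}$, uniformly in $u$.

Now let $\min_iu_i\to\infty$ with $y$ fixed. The first sum in the exponent tends to 0. By irreducibility the second tends to $-\infty$, unless $S$ is empty or the whole index set. Dominated convergence gives $\limsup R(u)\le2$. Hence, for some $T$,
$$R(u)\le\bar R(u):=2+\epsilon/2+Ke^{K\|u^-\|}\,1\{\min_iu_i<T\}.$$
The function $\bar R$ is decreasing.

All entries of $C$ are positive, so there is an integer $\ell$ with $\mathbb E\bar R(G+\ell Ce_i)<2+\epsilon$ for every $i$. This expectation is the limit of $\mathbb E_{\ell e_i,\lambda}\bar R$ as $\lambda\to0$. Thus $\mathbb E_{\ell e_i,\lambda}\bar R\le2+\epsilon$ for all $i$ and all $\lambda\le\lambda_0$, say.

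If $|n|\ge k\ell$, then $n\ge\ell e_i$ for some $i$. The density defining $\mathbb E_{n,\lambda}$ is then an increasing function times the density defining $\mathbb E_{\ell e_i,\lambda}$. By the FKG inequality, $\mathbb E_{n,\lambda}\bar R\le\mathbb E_{\ell e_i,\lambda}\bar R$. Now use (3.2). ∎

**Theorem 3.4.** *Suppose that the coordinates of $G$ have positive variances and that no two are almost surely equal. For $\alpha\ge0$, conditions (i)–(iii) are equivalent.*

*(i) $N_\lambda(X)$ is $\alpha$-divisible for some $\lambda>0$.*

*(ii) $N_\lambda(X)$ is $\alpha$-divisible for all sufficiently small $\lambda>0$.*

*(iii) $C$ is nonsingular, $C^{-1}$ is an M-matrix and, if $\alpha>0$, $C_{ij}>\log(1+\alpha)$ for all $i,j$.*

*In particular, $X$ is $*$-q.i.d. if and only if $C$ is the inverse of an M-matrix. It is $*$-q.g.i.d. if and only if, in addition, all entries of $C$ exceed $\log2$.*

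**Proof:** Clearly (ii) implies (i).

(i)⇒(iii). The mixture is i.d., so Proposition 2.3, with $\mathcal S=\{1,\dots,k\}$, shows that $C^{-1}$ exists and is an M-matrix. Let $\alpha>0$. By (1.2), $\Psi_\alpha(P_\lambda)=c(F-1)/\alpha$. The one-sided Taylor series of $P_\lambda$ at $\mathbf 1$ is $M(\lambda(z-\mathbf 1))$. So, for $n\ne0$, $\beta(n)$ is a positive multiple of the factorial moment of order $n$ of the law with pgf $F$.

Lemma 3.2(ii) now gives $C_{ij}\ge\log(1+\alpha)$ for all $i,j$. If equality held for some pair, the factorial moment of order $e_i+e_j$ would vanish. So would that of order $e_i+2e_j$, contrary to Lemma 3.2(iii).

(iii)⇒(ii). We may assume that $Q=C^{-1}$ is irreducible. For $\alpha>0$ this is automatic. For $\alpha=0$ the irreducible blocks give independent subvectors, which can be treated separately. In both cases all $C_{ij}>\log(1+\alpha)$.

Let $a(n)=p(n)/p(0)$, $U=\sum_n a(n)z^n$ and $B=\Psi_\alpha(U)=\sum_{n\ne0}b(n)z^n$. With $D=\sum_i z_i\partial_i$ we have $U\,DB=(1-\alpha B)\,DU$. This gives a multivariate form of the usual recursion for compound laws:
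$$b(n)=a(n)-\sum_{\substack{0\le l\le n\\ l\ne0,n}}\frac{|l|+\alpha|n-l|}{|n|}\,b(l)\,a(n-l).\tag{3.3}$$

Take $n_0$ from Lemma 3.3 with $\epsilon=1/(1+\alpha)$. Since $p(0)\to1$ as $\lambda\to0$, for all small $\lambda$ we have
$$\sum_{\substack{0\le l\le n\\ l\ne0,n}}a(l)a(n-l)=\Big(\frac{(p*p)(n)}{p(0)p(n)}-2\Big)a(n)\le\frac{2a(n)}{1+\alpha}\qquad(|n|\ge n_0).\tag{3.4}$$
For fixed $n$, $\lambda^{-|n|}a(n)\to\mathbb EX^n/n!$, and hence $\lambda^{-|n|}b(n)\to\beta(n)$. By Lemma 3.2(i), for all small $\lambda$ we also have $b(n)>0$ whenever $0<|n|<n_0$.

Fix such a $\lambda$. We show by induction on $|n|$ that $0\le b(n)\le a(n)$. The upper bound is immediate from (3.3). The lower bound is known for $|n|<n_0$. For $|n|\ge n_0$, replace $b(l)$ by $a(l)$ in (3.3) and symmetrize in $l$ and $n-l$. Then (3.4) gives
$$b(n)\ge a(n)-\frac{1+\alpha}2\sum_{\substack{0\le l\le n\\ l\ne0,n}}a(l)a(n-l)\ge0.$$
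Thus $F=B/B(\mathbf 1)$ is a pgf. For $\alpha=0$, $P_\lambda=p(0)e^B$ is compound Poisson. For $\alpha>0$, the identity $P_\lambda^{-\alpha}=p(0)^{-\alpha}(1-\alpha B)$ is of the form (1.2). ∎

Here are some examples and counterexamples.

1) For $k=1$, a lognormal law belongs to Bouzar's class $\mathcal G_*$ of $*$-q.g.i.d. laws exactly when $C_{11}>\log2$, that is, when its coefficient of variation exceeds 1. It is never g.i.d. Its Laplace transform is $O(\tau^{-2})$ at infinity, whereas the reciprocal of a g.i.d. Laplace transform is concave.

2) A nonsingular lognormal pair is $*$-q.i.d. exactly when $C_{12}\ge0$. Such a pair need not be i.d. Take $(e^{\xi},e^{2\xi+\epsilon\xi'})$ with $\xi,\xi'$ independent standard normal variables. At $\epsilon=0$ this vector is not even $*$-q.i.d. Since i.d. laws form a closed set, it is not i.d. for small $\epsilon>0$.

3) Let $k=3$ and $C_{ij}=e^{-(i-j)^2}$. All factorial cumulants of $N_\lambda(X)$ are positive, by Lemma 3.2. Yet $(C^{-1})_{13}>0$, so $N_\lambda(X)$ is not i.d. for any $\lambda$.

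4) Let $C_{ij}=\sigma^2e^{-|t_i-t_j|}$ with $t_1<\dots<t_k$. The inverse is a tridiagonal M-matrix, so $X$ is $*$-q.i.d. on every finite grid. It is $*$-q.g.i.d. exactly when $\sigma^2e^{-(t_k-t_1)}>\log2$. The next section shows that the first property does not survive the passage to continuous time.

## 4. Log-Gaussian Cox processes and Poisson cluster processes

We return to the setting of Section 2, with $\mathcal S\subset\mathbf R^d$ open and connected. Call $G$ *spatially constant* if $G(x)=G(y)$ almost surely for all $x,y\in\mathcal S$.

The idea of the next proof is as follows. Where two independent intensities are nearly equal, the logarithm of their sum fluctuates with half the usual variance. Observing this at $k$ points is exponentially unlikely in $k$ for a single field. Raising the intensity enough to observe it costs much less.

**Proposition 4.1.** *If (H) holds and $N$ is i.d., then $G$ is spatially constant.*

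**Proof:** Let $C(x_1,x_1)>0$. Choose a closed ball $W_0\subset\mathcal S$ centered at $x_1$ on which $C(x_1,x)\ge c_0$ and $C(x,x)\ge c_0$ for some $c_0>0$. Let $\vartheta(x)$ be the angle between $G(x_1)$ and $G(x)$ in $L^2$. We claim that $\vartheta=0$ on $W_0$.

Suppose not. By continuity, for every large $k$ there are $x_2,\dots,x_k\in W_0$ with $\vartheta(x_i)=(i-1)k^{-5}$. Put $Z=(G(x_i))_{i\le k}$. By the triangle inequality for angles, the correlations satisfy $r_{ij}\le r_*:=\cos(k^{-5})$ for $i\ne j$. By Proposition 2.3, the inverse covariance $Q$ and the inverse correlation matrix $\tilde Q$ exist and are M-matrices. Therefore
$$k=\sum_{i,j}\tilde Q_{ij}r_{ij}\ge(1-r_*)\operatorname{tr}\tilde Q+r_*\mathbf 1^T\tilde Q\mathbf 1\ge(1-r_*)\operatorname{tr}\tilde Q.$$
So $\operatorname{tr}Q\le Kk^{11}$. With $|y|_Q=(y^TQy)^{1/2}$, it follows that
$$|y|_Q\le Kk^6\|y\|.\tag{4.1}$$

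Put $\eta=k^{-6}$, $L=k^{1/3}$ and $h_i=3LC(x_1,x_i)/c_0\ge3L$. Since $h$ is a multiple of the first column of $Q^{-1}$, we have $|h|_Q^2\le KL^2$. Let
$$A=\{y\in[2L,\infty)^k:\ |y-h-(\log2)\mathbf 1|_Q\le0.8\sqrt k\}.$$
By (4.1) and Anderson's inequality, for large $k$,
$$\mathbb P(Z\in A^{4\eta})\le\mathbb P(\chi_k^2\le0.81k)\le e^{-ck}.\tag{4.2}$$

Next let $S=(Z+Z')/2$ and $D=(Z-Z')/2$. These vectors are independent, each has half the covariance of $Z$, and
$$Z\oplus Z'=S+(\log2)\mathbf 1+\log\cosh D.$$
Since $2|S|_Q^2$ has the $\chi^2_k$ law, $\mathbb P(|S|_Q\le0.75\sqrt k,\ \|S\|\le L)\to1$. By (1.4),
$$\mathbb P\big(|S-h|_Q\le0.75\sqrt k,\ \|S-h\|\le L\big)\ge e^{-KL^2}.\tag{4.3}$$

Write $D_i=b_iD_1+D_i^\perp$ with $D^\perp$ independent of $D_1$. Here $|b_i|\le K$ and $\operatorname{Var}D_i^\perp\le K\vartheta(x_i)^2\le Kk^{-8}$. Chebyshev's inequality gives $\mathbb P(\|D^\perp\|>k^{-3}/2)\le K/k$. Hence $\mathbb P(\|D\|\le k^{-3})\ge ck^{-3}$.

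On the latter event $0\le\log\cosh D_i\le k^{-6}$. By (4.1), this event together with the event in (4.3) implies $Z\oplus Z'\in A$. Thus
$$\mathbb P(Z\oplus Z'\in A)\ge e^{-Kk^{2/3}}.\tag{4.4}$$

By (H) there are balls $B_i$ around $x_i$, inside a fixed compact set, with $\omega\le k^{-7}$ and $\mu(B_i)\ge k^{-K}$. Then $\Delta\le e^{-k}$ for large $k$. Now (4.2) and (4.4) contradict (2.3), which proves the claim.

By Proposition 2.3(ii), $G(x)=G(x_1)$ almost surely for each $x\in W_0$. The same argument applies at every point of positive variance. So the set $\{x:G(x)=G(x_1)\text{ a.s.}\}$ is open. It is also closed in $\mathcal S$, and hence equals $\mathcal S$. If no point has positive variance, there is nothing to prove. ∎

Very rough fields need a different argument, which uses many copies instead of two. Say that a finite random measure $\Lambda$ on a compact set $W$ *splits along* a Hilbert function space $H$ if the following holds. For any linearly independent continuous $f_1,\dots,f_l\in H$ with Gram matrix $\Gamma$,
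$$\Lambda=\exp\Big(\sum_i\xi_if_i\Big)\Lambda^\perp,\qquad\xi\sim N(0,\Gamma^{-1})\text{ independent of }\Lambda^\perp.\tag{4.5}$$
The measure $e^G\mu$ splits along the Cameron–Martin space of $G$ restricted to $W$. This is the usual orthogonal decomposition $G=\sum_i\xi_if_i+G^\perp$.

**Lemma 4.2.** *Let $\Lambda$ split along $H$, and let $h\in H$ be continuous with $h\ge1$ on $W$. Fix $1<p\le2$ and $\epsilon,b>0$. Suppose that for arbitrarily large $k$ there are sets $B_1,\dots,B_k\subset W$, continuous functions $f_1,\dots,f_k\in H$ and numbers $\rho,\tau\ge1$ such that:*

*(a) $\|f_i\|_H\le\tau$, $f_i\ge1$ on $B_i$, and $f_i=0$ on $B_j$ for $j\ne i$;*

*(b) $\mathbb E\Lambda(B_i)\ge k^{-b}$, and $Y=\int_{B_i}e^{th}d\Lambda$ satisfies $\mathbb EY^p\le\rho^{p-1}(\mathbb EY)^p<\infty$ for all $t\ge0$;*

*(c) $\rho\,\tau^{p/(p-1)}\le k^{1-\epsilon}$.*

*Then the Cox process $N$ directed by $\Lambda$ is not i.d.*

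**Proof:** Put
$$L=(b+3)\log k,\qquad r=\lceil k^{1-\epsilon/2}\rceil,\qquad\eta=\frac1{200\tau},\qquad a_i=r\,\mathbb E\int_{B_i}e^{Lh}d\Lambda.$$
Then $a_i\ge k^3$, and $\eta^2\ge c/k$ by (c). Let $\mathbf N=(N(B_i))_{i\le k}$. Let $A$ be the set of $n\in\mathbf Z_+^k$ such that $|\log(n_i/a_i)|\le\eta$ for at least $k/2$ indices.

Fix a set $\mathcal I$ of at least $k/2$ indices and apply (4.5) to $(f_i)_{i\in\mathcal I}$. Given $\Lambda^\perp$, each $\log\Lambda(B_i)$ with $i\in\mathcal I$ is either $-\infty$ or a function of $\xi_i$ alone with derivative at least 1. By Hadamard's inequality, the density of $\xi$ is at most $(\det\Gamma)^{1/2}\le\tau^{|\mathcal I|}$. Hence
$$\mathbb P\big(|\log(\Lambda(B_i)/a_i)|\le2\eta\text{ for all }i\in\mathcal I\big)\le(4\eta\tau)^{|\mathcal I|}\le50^{-k/2}.$$
Sum over $\mathcal I$ and use (1.3). For large $k$ we get
$$\mathbb P(\mathbf N\in A)\le2^k50^{-k/2}+2ke^{-ck^2}\le e^{-k}.\tag{4.6}$$

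Now take $r$ independent copies of $\Lambda$ and multiply each by $e^{Lh}$. By (4.5), applied to $h$, this amounts to a change of probability whose density has second moment $\exp(rL^2\|h\|_H^2)$.

After this change, the conditional mean of the $i$th total count, divided by $a_i$, is an average of $r$ iid variables. They have mean 1 and $p$th moment at most $\rho^{p-1}$. We use the inequality of von Bahr and Esseen (1965), $\mathbb E|\sum_j\zeta_j|^p\le2\sum_j\mathbb E|\zeta_j|^p$ for independent centered $\zeta_j$. It shows that the average differs from 1 by more than $\eta/4$ with probability at most
$$K\eta^{-p}(\rho/r)^{p-1}\le Kk^{-\epsilon(p-1)/2}.$$
Together with (1.3), this shows that each index satisfies the condition defining $A$ with probability tending to 1, uniformly in $i$. By Markov's inequality, the total counts lie in $A$ with probability at least $1/2$.

Undoing the change of probability by the Cauchy–Schwarz inequality gives
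$$\mathbb P(\mathbf N^{(r)}\in A)\ge\tfrac14\exp(-rL^2\|h\|_H^2).\tag{4.7}$$
Suppose $N$ were i.d., and let $\theta=-\log\mathbb P(N(W)=0)$. By (4.6) and (2.2) with $J=rL^3$, the left side of (4.7) would be at most
$$\exp(rL^3\log r-k)+\exp(2r\theta-rL^3).$$
Both terms are negligible compared with the right side of (4.7), a contradiction. ∎

**Theorem 4.3.** *Let $\mathcal S\subset\mathbf R^d$ be open and connected, and let $m$ be measurable and locally bounded. Let $G$ be a measurable centered Gaussian field on $\mathcal S$ with continuous covariance. Assume either (H), or that $G$ is the restriction of a stationary field on $\mathbf R^d$. Then the Cox process with intensity $e^{m+G}$ is i.d. if and only if $G$ is spatially constant. In every other case it is not a Poisson cluster process.*

**Proof:** If $G$ is spatially constant, then $\Lambda=e^\xi\mu$ for a normal variable $\xi$. By Thorin (1977), $e^\xi$ is i.d., and so is $N$.

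Conversely, let $N$ be i.d. By Proposition 4.1 it suffices to rule out a stationary $G$ that violates (H). We may assume $0\in\mathcal S$. Let $W\subset\mathcal S$ be a small closed ball centered at 0, of radius at most $1/2$, on which $h=C(0,\cdot)$ is positive. Let $H$ be the Cameron–Martin space of $G$ restricted to $W$. We shall construct sets and functions as in Lemma 4.2.

*Step 1: Lipschitz maps act on $H$.* This is the contraction principle of Beurling and Deny (1958). Let $\Sigma\subset W$ be a finite set containing 0 on which no two of the variables $G(x)$ coincide. Since all variances are equal, Proposition 2.3(i) shows that the inverse covariance $Q$ on $\Sigma$ is an M-matrix. As $Qh$ is the indicator of the point 0,
$$f^TQf=\frac{f(0)^2}{h(0)}+\frac12\sum_{x\ne y}|Q_{xy}|\,h(x)h(y)\Big(\frac{f(x)}{h(x)}-\frac{f(y)}{h(y)}\Big)^2.\tag{4.8}$$
If $f(x)=f(y)$ whenever $G(x)=G(y)$ a.s., then $\|f\|_H^2$ is the supremum of $f^TQf$ over such $\Sigma$, and $f\in H$ exactly when this supremum is finite.

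Let $T=(T_i)$ be a map between Euclidean spaces that is positively homogeneous of degree one and has Lipschitz constant $\ell$. For $\phi=(\phi_j)$ with $\phi_j\in H$ we have $T(\phi)/h=T(\phi/h)$. Therefore (4.8) gives
$$\sum_i\|T_i(\phi)\|_H^2\le\ell^2\sum_j\|\phi_j\|_H^2.\tag{4.9}$$

*Step 2: two phases.* Let $\nu$ be the symmetric spectral measure of $G$. For a bounded set $J$ with $\nu(J)>0$, put
$$\phi_J(x)=\nu(J)^{-1}\int_Je^{i\zeta\cdot x}\,\nu(d\zeta).$$
By the Cauchy–Schwarz inequality, its real and imaginary parts lie in $H$ and have squared norms at most $1/\nu(J)$. Also $\phi_J$ is smooth, $\phi_J(0)=1$, and the gradient of $\arg\phi_J$ at 0 is the $\nu$-barycenter of $J$.

We now choose sets $J_1,J_2$ and an arbitrarily large integer $n$. Write $\Theta=(\arg\phi_{J_1},\arg\phi_{J_2})$, with values in the torus $(\mathbf R/2\pi\mathbf Z)^2$, and write $W/j$ for the ball $W$ shrunk by the factor $j$.

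Suppose first that the support of $\nu$ contains two linearly independent points. Fix $J_1,J_2$ with linearly independent barycenters, and take $W$ so small that $|\phi_{J_1}|,|\phi_{J_2}|\ge1/2$ on it. Then $\Theta$ is Lipschitz and $\Theta(W/2)$ contains a neighborhood of 0. Here $n$ is any large integer.

Otherwise $\nu$ is carried by a line through the origin, which we identify with $\mathbf R$. As (H) fails, $\int|\zeta|^{1/4}\nu(d\zeta)=\infty$. So there are arbitrarily large integers $R$ with $\nu([R,R+1))\ge R^{-3/2}$. Fix $J_1$ with nonzero barycenter, and take $W$ so small that $|\phi_{J_1}|\ge1/2$ on it. Let $J_2=[R,R+1)$ and $n=\lfloor R^{7/8}\rfloor$. On $W$ we have $|\phi_{J_2}|\ge1/2$, and the derivative of $\arg\phi_{J_2}$ along the line lies in $[R-2,R+2]$. The values of $\arg\phi_{J_1}$ on $W/4$ fill a fixed interval. A displacement of order $1/R$ gives $\arg\phi_{J_2}$ any prescribed value and changes $\arg\phi_{J_1}$ by $o(1/n)$.

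In both cases $\Theta$ has Lipschitz constant at most $Kn^2$. Moreover, at least $cn^2$ of the grid points $2\pi(a,b)/n$, $0\le a,b<n$, lie within $1/(2n)$ of $\Theta(W/2)$. Call these pairs $(a,b)$ good.

*Step 3: the sets and functions.* Let $B_{ab}$ be the set of $x\in W$ such that $\Theta(x)$ is within $1/n$ of $2\pi(a,b)/n$ in each coordinate. For a good pair, $B_{ab}$ contains a ball of radius $cn^{-3}$.

Let $\chi$ be the $2\pi$-periodic function equal to 2 for $|s|\le1/n$, equal to 0 for $2/n\le|s|\le\pi$, and linear in between. On $\mathbf C^2$ define
$$T_{ab}(z_1,z_2)=\min\big\{|z_1|\,\chi(\arg z_1-2\pi a/n),\ |z_2|\,\chi(\arg z_2-2\pi b/n)\big\}.$$
Each $T_{ab}$ is positively homogeneous with Lipschitz constant $O(n)$. At any point at most one of them is nonzero. So the vector-valued map $(T_{ab})$ also has Lipschitz constant $O(n)$.

The function $f_{ab}=T_{ab}(\phi_{J_1},\phi_{J_2})$ is at least 1 on $B_{ab}$ and vanishes on the other sets. By (4.9),
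$$\sum_{a,b}\|f_{ab}\|_H^2\le Kn^2\big(\nu(J_1)^{-1}+\nu(J_2)^{-1}\big).$$
Keep the half of the good pairs with the smallest norms. Their number $k$ is of order $n^2$. They satisfy (a) of Lemma 4.2 with $\tau^2\le K$ in the first case and $\tau^2\le KR^{3/2}\le Kk^{6/7}$ in the second.

Condition (b) holds with $p=2$ and $\rho=e^{C(0,0)}$, after $h$ is multiplied by a constant. Hence (c) holds as well. By Lemma 4.2, $N$ is not i.d., a contradiction. ∎

**Remark:** Theorem 4.3 holds for every level of $m$ and on arbitrarily small domains. It covers every continuous stationary covariance, including the Matérn, Gaussian and spherical families, as well as fractional Brownian fields. Fields that are neither stationary nor subject to (H) are not covered. For them we have only the necessary condition of Proposition 2.3(i).

## 5. Generalizations

The log-Gaussian model extends to logarithmically correlated fields. Let $G$ be a centered Gaussian generalized field on an open set $\mathcal S\subset\mathbf R^d$ with covariance
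$$\gamma^2\log\frac1{|x-y|}+g(x,y),\qquad g\text{ continuous},\quad0<\gamma^2<2d.$$
Let $G_\epsilon$ be its convolution with a smooth compactly supported mollifier at scale $\epsilon$. The measures $\exp(G_\epsilon-\frac12\mathbb EG_\epsilon^2)\,dx$ converge in probability to the Gaussian multiplicative chaos $\Lambda$, whose mean is Lebesgue measure (Berestycki (2017)). For $1<p<2d/\gamma^2$ and balls $B$ of radius $\delta$ in a fixed compact set,
$$\mathbb E\Lambda(B)^p\le K\delta^{dp-\gamma^2p(p-1)/2};$$
see Rhodes and Vargas (2014).

Let $H$ be the Cameron–Martin space of $G$. We assume that for some open ball $U\subset\mathcal S$,
$$C_c^\infty(U)\subset H\quad\text{and}\quad\|f\|_H\le K\|f\|_{H^{d/2}(\mathbf R^d)}\ \text{ for }f\in C_c^\infty(U),\tag{5.1}$$
where the last norm is the Sobolev norm. This holds for the planar Gaussian free field, for which $\|f\|_H^2$ is a multiple of $\int|\nabla f|^2$. It also holds for stationary fields with spectral density at least $c(1+|\zeta|)^{-d}$.

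**Theorem 5.1.** *Under (5.1), the Cox process directed by $\lambda\Lambda$ is not i.d. for any $\lambda>0$.*

**Proof:** Let $W\subset U$ be a closed ball. Mollifying the decomposition $G=\sum_i\xi_if_i+G^\perp$ and passing to the limit shows that $\lambda\Lambda$ splits along $H$ on $W$. Take $h\in C_c^\infty(U)$ equal to 1 on $W$.

For small $\delta$, choose $k$ disjoint balls of radius $2\delta$ in $W$, with $k$ of order $\delta^{-d}$. Let $B_i$ be the concentric balls of radius $\delta$. Let $f_i$ be rescaled copies of one smooth function, equal to 1 on $B_i$ and supported in the larger ball. Their $H^{d/2}$ norms stay bounded as $\delta\to0$. So (a) of Lemma 4.2 holds with $\tau\le K$.

Choose $1<p\le2$ with $\gamma^2p/2<d$. By the moment bound, (b) holds with $\rho=K\delta^{-\gamma^2p/2}$. Then (c) holds for some $\epsilon>0$, and Lemma 4.2 applies. ∎

Finally, Theorem 3.4 settles a family of cases of the quasi-$\mathcal N$-infinite divisibility of Bouzar (2021), where the geometric number of terms is replaced by a commuting family $\mathcal N$ of counts. For an integer $j\ge1$, the Harris family has the pgf's
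$$z\Big(\frac p{1-(1-p)z^j}\Big)^{1/j},\qquad0<p<1.$$
If a law with pgf $P$ is such a random sum, its terms must have the pgf $(1+p(P^{-j}-1))^{-1/j}$. Letting $p\to0$, as after (1.2), shows that the $\mathcal N$-infinitely divisible laws on $\mathbf Z_+^k$ with $0<P(0)<1$ are the $j$-divisible ones. Hence a nonsingular lognormal vector has an $\mathcal N$-infinitely divisible Poisson mixture at some intensity exactly when $C^{-1}$ is an M-matrix and every entry of $C$ exceeds $\log(1+j)$.
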